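# Faster algorithms for single-move labeled token routing, on trees and beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-Move Labeled Token Routing models the rearrangement of neutral atoms of several species: each token in a graph must reach a compatible target in one move, along a path of empty vertices. Bousquet, El Sabeh, Mouawad, and Nishimura solve it on trees in time $2^{O(\mathrm{cvm}^2)}|I|^{O(1)}$ and in time $2^{O(\Delta\cdot\mathrm{cm}^2)}|I|^{O(1)}$. Here $\Delta$ is the maximum degree, and $\mathrm{cvm}$ and $\mathrm{cm}$ are the largest numbers of compatible pairs that can be routed through one vertex and through one edge.

We strengthen this result in two ways. First, we obtain time $2^{O(\mathrm{cvm}\log(\mathrm{cm}+1))}|I|^{O(1)}$, which improves both bounds and holds on every graph. Second, let $w$ be the treewidth of the graph after each compatible pair has been joined by an edge. On trees, $w$ is at most $\mathrm{cvm}+1$ and can be arbitrarily smaller, and we obtain time $2^{O(w\log w)}|I|^{O(1)}$. This bound extends to all graphs when the feedback edge number is added to $w$.

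Unless $\mathsf{FPT}=\mathsf{W}[1]$, the exponents $\mathrm{cvm}\log\mathrm{cvm}$ and $w\log w$ cannot be reduced by any computable, nondecreasing, unbounded factor, even on trees of maximum degree three. For constant $w$, the problem is NP-complete on cacti and on graphs with feedback vertex number one. Finally, on trees it is polynomial-time solvable for $\mathrm{cm}\le2$ and NP-complete for $\mathrm{cm}\le3$, where hardness was known for $\mathrm{cm}\le 8$.

## 1 Introduction

A neutral-atom quantum device is prepared by loading atoms into optical traps and then transporting them to prescribed positions. An atom can travel only through empty traps, and every transfer risks losing it. When several species are present, a position may also accept only some of the atoms.

Bousquet, El Sabeh, Mouawad, and Nishimura [1] abstract this task as Single-Move Labeled Token Routing, which we shorten to *Token Routing*. Tokens stand on the source vertices of a graph, and labels determine which targets are compatible with which sources. One must match the sources to compatible targets and move the tokens one at a time, each once, along unobstructed paths.

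The main theorem of [1] concerns trees. The *candidate vertex multiplicity* $\mathrm{cvm}$ is the largest number of compatible pairs whose paths share a vertex, and the *candidate edge multiplicity* $\mathrm{cm}$ is the analogous number for edges. The theorem gives fixed-parameter running times with exponents $O(\mathrm{cvm}^2)$ and $O(\Delta\cdot\mathrm{cm}^2)$.

**Recording times.** The algorithm of [1] stores, for each edge, the tokens that cross it and the partial order forced on them. We instead give each vertex a departure time and an arrival time, and store only how certain times compare. This lowers the exponent to $O(\mathrm{cvm}\log(\mathrm{cm}+1))$. It also works on arbitrary graphs, where a pair is counted at every vertex and edge through which it can be routed.

A further gain comes from the fact that a path is empty during a single interval of time. The two ends of that interval describe the path for all tokens that traverse it, however many there are. On trees, we can therefore replace the multiplicities by a weaker parameter: the treewidth of the graph formed by the tree edges and the compatible pairs together. Our hardness results show how far the exponent and the class of graphs can be pushed.

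Section 2 reviews earlier work, and Section 3 states our results. Section 4 contains the definitions and two basic lemmas. The lower bounds are proved in Section 5 and the algorithms are given in Section 6. Section 7 lists some remaining questions.

## 2 Related work

Călinescu, Dumitrescu, and Pach [2] show that interchangeable tokens in a connected graph can always be rearranged with at most one move each. When every token has a prescribed target, Geft, Halperin, and Nakar [3] prove NP-completeness on grid graphs of height three. A result of Geft [4] implies NP-completeness on trees of maximum degree three with two labels, as explained in [1].

To our knowledge, the two bounds of [1] are the best known for the multiplicity parameters. That paper also proves NP-completeness on trees with $\mathrm{cm}\le8$. It asks whether general graphs can be handled by combining a structural parameter with a measure of the compatibility relation. Abrahamsen, Geft, Halperin, and Ugav [5] find a complexity threshold between vertex multiplicities two and three in a different model, in which robots advance step by step along given paths and have non-blocking targets.

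Several of our tools are known. Adding an edge between the terminals of each pair before measuring treewidth has been studied for multicut [6] and for edge-disjoint paths [7]. Storing an ordering of each bag is the standard approach to directed feedback vertex set on graphs of bounded treewidth [8]. Our Lemma 18 is an instance of the patchwork method for infinite-domain constraints [9]. Closing a set under lowest common ancestors is also standard [10].

The lower bound of Bonamy et al. [8] passes through formulas over orderings, as ours does, and our clauses are of the kind used in scheduling with AND/OR precedence constraints [11]. Lower bounds with exponent $k\log k$ have traditionally assumed the Exponential Time Hypothesis, whose refutation was reported in 2026 (see [12]). We assume only $\mathsf{FPT}\ne\mathsf{W}[1]$. For this we use the running-time transfer described by Molter [12], who traces the idea to Cai and Juedes.

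## 3 Our contributions

The *augmented graph* $G^+$ of an instance $I=(G,S,T,L)$ is $G$ together with an edge $st$ for every compatible pair $(s,t)$ with $s\neq t$. Its treewidth is the *augmented treewidth* $\mathrm{atw}(I)$. We write $\mathrm{fen}(G)$ for the feedback edge number of $G$. The remaining notation is defined in Section 4.

We state the hardness results first, since they set the limits for the algorithms. The first lowers the constant eight of [1] to three.

**Theorem 1.** *Token Routing is NP-complete on trees with candidate edge multiplicity at most three. This holds even if every source and target has one label and no label is carried by more than two sources or two targets.*

The same construction gives a lower bound on the running time.

**Theorem 2.** *Let $\kappa$ be one of $\mathrm{cm}$, $\mathrm{cvm}$, and $\mathrm{atw}$, and let $\iota$ be a computable, nondecreasing, unbounded function with positive integer values. Unless $\mathsf{FPT}=\mathsf{W}[1]$, no deterministic algorithm solves Token Routing on trees of maximum degree three in time $2^{\kappa\log\kappa/\iota(\kappa)}|I|^{O(1)}$.*

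Once the graph has many cycles, small augmented treewidth does not suffice. Neither does a vertex ordering in which every cut is crossed by boundedly many edges and boundedly many compatible pairs.

**Theorem 3.** *Let $\Gamma$ be a 2-connected graph that is not complete. There is a constant $c_\Gamma$ such that Token Routing is NP-complete on unique-matching instances in which every block of $G$ is a bridge or a copy of $\Gamma$, and $G^+$ has cutwidth at most $c_\Gamma$. When $\Gamma$ is the 4-cycle, $G$ can be taken to be a cactus of maximum degree three.*

**Theorem 4.** *Token Routing is NP-complete on instances with $\mathrm{atw}(I)\le6$ whose graph becomes a forest when one vertex is deleted.*

Our main results are the next two theorems. The first improves both running times of [1] and removes the assumption that the graph is a tree.

**Theorem 5.** *On every graph, Token Routing can be solved in time*
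$$2^{O(\mathrm{cvm}(I)\log(\mathrm{cm}(I)+1))}\,|I|^{O(1)}.$$
*In particular, the exponent is $O(\mathrm{cvm}\log(\mathrm{cvm}+1))$ and also $O(\Delta\cdot\mathrm{cm}\log(\mathrm{cm}+1))$.*

The second needs no bound on the multiplicities or on the degree.

**Theorem 6.** *On every graph, Token Routing can be solved in time $2^{O(\kappa\log\kappa)}|I|^{O(1)}$, where $\kappa=\mathrm{atw}(I)+\mathrm{fen}(G)+2$. In particular, on trees it is fixed-parameter tractable in the augmented treewidth alone.*

On trees we have $\mathrm{atw}\le\mathrm{cvm}+1$, while $\mathrm{cm}$ and $\mathrm{cvm}$ are unbounded already for $\mathrm{atw}=2$ and $\Delta=3$ (Section 4.4). Theorem 6 also provides a combination of parameters of the kind requested in [1].

In the sense of Theorem 2, the exponents are optimal as functions of $\mathrm{cvm}$, of $\mathrm{atw}$, and, for $\Delta=3$, of $\mathrm{cm}$. Unless $\mathsf P=\mathsf{NP}$, Theorems 3 and 4 show that $\mathrm{fen}(G)$ can be replaced neither by the largest feedback edge number of a block nor by the feedback vertex number.

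Combining the upper and lower bounds gives two dichotomies.

**Corollary 7.** *On trees with $\mathrm{cm}(I)\le c$, Token Routing is polynomial-time solvable if $c\le2$ and NP-complete if $c\ge3$.*

**Corollary 8.** *Let $\mathcal B$ be a set of 2-connected graphs, and consider the graphs in which every block is a bridge or a copy of a member of $\mathcal B$. If all members of $\mathcal B$ are complete, then Token Routing on these graphs is fixed-parameter tractable in $\mathrm{atw}$. Otherwise it is NP-hard even when $\mathrm{atw}$ is bounded by a constant.*

## 4 Preliminaries

### 4.1 Graph terminology

We write $[k]=\{1,\dots,k\}$, and logarithms are binary. A *block* is a bridge or a maximal 2-connected subgraph. A *cactus* is a connected graph whose blocks are bridges or cycles. The *feedback edge number* is the least number of edges whose deletion leaves a forest.

The *cutwidth* is the minimum, over all vertex orderings, of the largest number of edges leaving a prefix. It is at least the treewidth. For tree decompositions and parameterized complexity we follow [13]. We use two standard facts about tree decompositions: every clique lies in a bag, and the nodes whose bags meet a given connected subgraph form a subtree.

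### 4.2 Instances and solutions

An instance $I=(G,S,T,L)$ consists of a graph $G$, sets $S,T\subseteq V(G)$ of *sources* and *targets* with $|S|=|T|$, and a labeling $L$ that gives a set of labels to each source and each target. A vertex of $S\cap T$ has one label set for each role. Vertices outside $S\cup T$ are *ordinary*.

A pair $(s,t)\in S\times T$ is *compatible* if its two label sets intersect. Any set of compatible pairs can be specified in this way, using one label per pair. A label is *private* if exactly one source and one target carry it. An instance is *unique-matching* if every source and every target lies in exactly one compatible pair.

A *compatible matching* is a bijection from $S$ to $T$ made of compatible pairs. A *route* of $(s,t)$ is a simple $s$–$t$ path, which has one vertex if $s=t$. A *solution* consists of a compatible matching, a route for each of its pairs, and an ordering of the pairs, subject to one condition: no vertex of a route, apart from its source, is the target of an earlier pair or the source of a later pair.

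> **Token Routing**
> **Input:** An instance $I=(G,S,T,L)$.
> **Question:** Does $I$ have a solution?

Solutions can be checked in polynomial time, so our NP-completeness proofs address only hardness.

### 4.3 Timetables

A *timetable* assigns rationals $\alpha_v$ and $\beta_v$ to every vertex $v$. They represent the times at which a token leaves $v$ and arrives at $v$. The vertex $v$ is *free at time* $\theta$ if $\alpha_v<\theta<\beta_v$. The timetable *supports* a pair $(s,t)$ if $\alpha_s=\beta_t$ and, in case $s\ne t$, the following two conditions hold:

- $\alpha_t<\beta_t$;
- some route of $(s,t)$ has all its internal vertices free at time $\alpha_s$.

Different pairs may receive the same time.

**Lemma 9.** *A compatible matching $M$ belongs to a solution if and only if some timetable supports all pairs of $M$.*

*Proof.* Given a solution, number its pairs $1,\dots,k$ in order. Let $\alpha_v$ be the number of the pair with source $v$, or $0$ if there is none. Let $\beta_v$ be the number of the pair with target $v$, or $k+1$ if there is none.

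The $i$th pair $(s,t)$ has $\alpha_s=\beta_t=i$. A vertex $v\ne s$ of its route is not the source of this pair or of a later one, so $\alpha_v<i$. In particular, $\alpha_t<\beta_t$ if $s\neq t$. An internal vertex $v$ is also not the target of this pair or of an earlier one, so $\beta_v>i$.

Conversely, given a timetable, use the routes it provides and sort the pairs $(s,t)$ by $\alpha_s$, breaking ties arbitrarily. Consider a pair with $s\ne t$. Every vertex $v\ne s$ of its route has $\alpha_v<\alpha_s$, so it is not the source of a later pair. Every internal vertex $v$ has $\beta_v>\alpha_s$, so it is not the target of an earlier pair. The vertex $t$ is the target of no other pair. ∎

### 4.4 Multiplicity and augmented treewidth

For an edge $e$, count the compatible pairs that have at least one route using $e$. The maximum of this count over all edges is $\mathrm{cm}(I)$. The corresponding maximum over vertices is $\mathrm{cvm}(I)$. On trees, where routes are unique, these are the parameters of [1]. The following inequalities are proved there for trees.

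**Observation 10.** *Every instance satisfies $\mathrm{cm}(I)\le\mathrm{cvm}(I)\le\Delta\cdot\mathrm{cm}(I)+1$.*

*Proof.* A route that uses an edge contains its ends. A route that contains $v$ either belongs to the pair $(v,v)$ or uses an edge at $v$. ∎

**Lemma 11.** *If $G$ is a tree, then $\mathrm{atw}(I)\le\mathrm{cvm}(I)+1$. If moreover $\mathrm{cm}(I)\le2$, then $\mathrm{atw}(I)\le3$.*

*Proof.* Form $G^*$ from $G$ by adding, for each compatible pair $q=(s,t)$ with $s\ne t$, a vertex $q$ adjacent to $s$ and $t$. Then $G^+$ is a minor of $G^*$. For an edge $e$ of $G$, let $Q_e$ be the set of compatible pairs whose route uses $e$. For a vertex $v$, let $H_v$ be the union of the complete graphs on the sets $Q_e$ with $e$ incident with $v$.

Take an optimal tree decomposition of each $H_v$ (one empty bag if $H_v$ is empty), and add $v$ to all its bags. For each edge $e=uv$, create the bag $Q_e\cup\{u,v\}$. Join it to a bag containing the clique $Q_e$ in the decomposition of $H_u$, and to such a bag for $H_v$.

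The bags containing a pair $q$ are connected, since they follow the route of $q$. The two edges at $q=(s,t)$ are covered in the decompositions of $H_s$ and $H_t$. Hence this is a tree decomposition of $G^*$, of width at most
$$1+\max\{\mathrm{cm}(I),\ \max_v\mathrm{tw}(H_v)\}.$$

The first claim follows because $H_v$ has at most $\mathrm{cvm}(I)$ vertices. Each vertex of $H_v$ lies in at most two of the cliques that define $H_v$. If $\mathrm{cm}(I)\le2$, then $H_v$ therefore has maximum degree at most two, and so treewidth at most two. ∎

There is no bound in the other direction. Attach leaves $s_k,\dots,s_1,t_1,\dots,t_k$, in this order, to distinct vertices of a path, and let the compatible pairs be the pairs $(s_i,t_i)$. Then $\Delta\le3$ and $\mathrm{cm}=k$. The graph $G^+$ is a subdivided ladder, of treewidth two.

## 5 Hardness results

Section 5.1 treats trees and proves Theorems 1 and 2. Sections 5.2 and 5.3 treat graphs with cycles.

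### 5.1 Multiplicity on trees

An *order formula* is a sequence $C_1,\dots,C_m$ of clauses over rational variables, each of the form
$$\min(x,y)<z\qquad\text{or}\qquad x<\max(y,z).$$
Each clause has three *occurrences* of variables. The variables need not be distinct, and we write $x<z$ for $\min(x,x)<z$. The *width* of the formula is the maximum, over $j$, of the number of variables that occur both in $C_1,\dots,C_j$ and in $C_{j+1},\dots,C_m$.

**Lemma 12.** *Let $H$ be a graph with $N$ vertices and at least one edge, let $2\le K\le N$, and let $d$ be the least integer with $d!\ge N$. In polynomial time one can construct an order formula of width at most $Kd+2$ that is satisfiable if and only if $H$ has a clique of size $K$.*

*Proof.* Give the vertices $v$ of $H$ distinct permutations $\pi_v$ of $[d]$. For $i\in[K]$, *group* $i$ consists of variables $x_{i,1},\dots,x_{i,d}$. It *spells* $v$ if the $d-1$ inequalities $x_{i,\pi_v(1)}<\dots<x_{i,\pi_v(d)}$ hold. A group spells at most one vertex.

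Let $(u_1,v_1),\dots,(u_p,v_p)$ be the ordered pairs of adjacent vertices of $H$. For each $1\le i<j\le K$ in turn, take fresh variables $b_1,\dots,b_p,z_1,\dots,z_p$. Append the clause $x<z_1$ for every variable $x$ of groups $i$ and $j$. Then, for $r=1,\dots,p$, append the following clauses:

1. $z_r<\max(b_r,z_{r+1})$ if $r<p$, and $z_p<b_p$ if $r=p$;
2. $\min(x,b_r)<x'$ for each of the inequalities $x<x'$ expressing that group $i$ spells $u_r$ and group $j$ spells $v_r$.

Wherever the sequence is split, at most two variables outside the groups occur on both sides. The width is thus at most $Kd+2$.

Suppose the formula is satisfied, and fix $i<j$. The clauses in item 1 imply $z_1<b_r$ for some $r$. This $b_r$ exceeds all variables of both groups, so by item 2 the groups spell $u_r$ and $v_r$. Hence the $K$ groups spell pairwise adjacent vertices.

Conversely, let the groups spell the vertices of a clique, using values in $[d]$. Fix $i<j$, and let groups $i$ and $j$ spell $u_{r^*}$ and $v_{r^*}$. Set $b_{r^*}=d+p+1$, and $b_r=0$ for $r\ne r^*$. Set $z_r=d+r$ for $r\le r^*$, and $z_r=-1$ for $r>r^*$. Every clause is then satisfied. ∎

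We next turn an order formula $\varphi$ into two tree instances. A variable is represented by nested time intervals, one for each of its occurrences. In this way only consecutive occurrences have to interact.

**Construction.**

- **Terminals.** For each occurrence $o$, create two tokens $\ell_o$ and $u_o$, each with its own source, target, and private label. For each clause $C$, create sources $s_C,s'_C$ and targets $t_C,t'_C$, all four carrying one new label. These vertices, sixteen per clause, are the *terminals*.

- **Links.** A *link* $s\to t$ is a pair of terminals, a source and a target. It will force $s$ to be vacated before $t$ is filled. A token written on the left of an arrow stands for its source, and on the right for its target. For a variable whose occurrences are $o_1,\dots,o_r$, in the order of the formula, create the links
$$\ell_{o_1}\to\dots\to\ell_{o_r}\to u_{o_r}\to\dots\to u_{o_1}.$$
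Let $C$ be a clause with occurrences $o,o',o''$, read from left to right.
  - If $C$ is $\min(x,y)<z$, create $u_o\to t_C$, $\ u_{o'}\to t'_C$, and $s_C\to\ell_{o''}$.
  - If $C$ is $x<\max(y,z)$, create $u_o\to t_C$, $\ s_C\to\ell_{o'}$, and $s'_C\to\ell_{o''}$.

- **Link tokens.** Give each terminal $v$ a new ordinary neighbor $\hat v$. For each link $s\to t$, create a token with a private label. Its source is a new leaf at $\hat s$, and its target is a new leaf at $\hat t$.

- **Connections.** In the instance $J_{\mathrm{star}}$, all terminals are adjacent to one further ordinary vertex. In the instance $J_{\mathrm{path}}$, they are adjacent to distinct vertices of a path of ordinary vertices, one path vertex per terminal, arranged clause by clause.

**Lemma 13.** *Both instances are tree instances computable in polynomial time, and $\mathrm{cm}(J_{\mathrm{star}})\le3$. If $\varphi$ has width $\omega$, then $J_{\mathrm{path}}$ has maximum degree three and $\mathrm{cvm}(J_{\mathrm{path}})\le2\omega+48$.*

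*Proof.* The *branch* of a terminal $v$ consists of $v$, $\hat v$, and the leaves at $\hat v$. The terminals $s_C,s'_C,t_C,t'_C$ each lie in two compatible pairs and at most one link. Every other terminal lies in one compatible pair and at most two links. Thus $\hat v$ has degree at most three, and at most three compatible pairs have an end in any branch. This proves everything except the last bound.

In $J_{\mathrm{path}}$, the *region* of a clause consists of its sixteen branches and the path vertices to which they are attached. The regions partition the tree. At most $48$ compatible pairs have an end in a given region. Any other compatible pair whose route meets the region comes from a link between consecutive occurrences of a variable, one before the clause and one after it. There are at most $\omega$ such variables, with two such links each. ∎

**Lemma 14.** *Each of the two instances has a solution if and only if $\varphi$ is satisfiable.*

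*Proof.* No vertex is both a source and a target. The route between two terminals has only ordinary internal vertices. The route of the token of a link $s\to t$ has exactly two non-ordinary internal vertices, $s$ and $t$.

Hence a solution exists if and only if the terminals can be compatibly matched, and the matched pairs given times, so that for every link $s\to t$ the pair containing $s$ is strictly earlier than the pair containing $t$. Each link token can then move between these two times.

($\Rightarrow$) Take such times. Let $\nu(x)$ be the time of $\ell_{o_r}$, where $o_r$ is the last occurrence of $x$. For every occurrence $o$ of $x$, the time of $\ell_o$ is at most $\nu(x)$, and that of $u_o$ exceeds $\nu(x)$.

For a clause $\min(x,y)<z$, the source $s_C$ is matched with $t_C$ or with $t'_C$. The links give $\nu(x)<\nu(z)$ in the first case and $\nu(y)<\nu(z)$ in the second. For a clause $x<\max(y,z)$, the target $t_C$ is matched with $s_C$ or with $s'_C$, which gives $\nu(x)<\nu(y)$ or $\nu(x)<\nu(z)$.

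($\Leftarrow$) Let $\nu$ satisfy $\varphi$. After scaling, its values are integers. For the $i$th occurrence $o$ of $x$, give $\ell_o$ the time $\nu(x)-\frac1{3i}$ and $u_o$ the time $\nu(x)+\frac1{3i}$.

For a clause $\min(x,y)<z$, match $s_C$ with $t_C$ at time $\nu(x)+\frac12$ if $\nu(x)<\nu(z)$. Otherwise match it with $t'_C$ at time $\nu(y)+\frac12$. The remaining pair contains $s'_C$, which lies in no link, and receives a sufficiently late time.

For a clause $x<\max(y,z)$, match $t_C$ with $s_C$ if $\nu(x)<\nu(y)$ and with $s'_C$ otherwise, at time $\nu(x)+\frac12$. The remaining pair contains $t'_C$, which lies in no link, and receives a sufficiently early time. All links are respected. ∎

*Proof of Theorem 1.* By Lemmas 12–14, the map from $(H,K)$ to $J_{\mathrm{star}}$ is a polynomial-time reduction from Clique. Its instances obey the stated restrictions. ∎

*Proof of Theorem 2.* Map $(H,K)$ to $J_{\mathrm{path}}$. By Observation 10 and Lemmas 11–13, this instance has $\kappa\le2Kd+53$. Since $(d-1)!<N$, we have $d\log d=O(\log N)$. Therefore $\kappa\log\kappa=O(K^2\log N)$, with an absolute implied constant.

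Run the supposed algorithm on $J_{\mathrm{path}}$. If $\iota(\kappa)\ge K^2$, it takes time $N^{O(1)}$. Otherwise $\kappa$ is smaller than the least integer $\kappa_0$ with $\iota(\kappa_0)\ge K^2$. This integer is computable from $K$, and the time is at most $2^{\kappa_0\log\kappa_0}N^{O(1)}$. By Lemma 14, Clique is then fixed-parameter tractable in $K$, so $\mathsf{FPT}=\mathsf W[1]$. ∎

### 5.2 Cacti and other non-complete blocks

We use two gadgets. One makes a list of tokens move in a fixed order, and the other blocks a passage for a while. All labels in this subsection are private.

**Programs.** A *program* is a list of $k$ *instructions*. Each instruction has an *operand*, which is a source or a target elsewhere in the graph.

The program has *counter vertices* $v_0,\dots,v_{k+1}$ and, for $0\le i\le k$, a *counter token* from $v_{i+1}$ to $v_i$. Each $v_i$ is attached to the rest of the graph through one ordinary neighbor, its *socket*. Consecutive sockets are equal or adjacent.

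For $i\in[k]$, a leaf $\ell_i$ is attached to $v_i$. Instruction $i$ is a token between $\ell_i$ and its operand. It starts at $\ell_i$ if the operand is a target, and ends at $\ell_i$ if the operand is a source.

**Observation 15.** *In every solution, the instructions of a program move in the order of the list. The counter imposes no other restriction.*

*Proof.* Instruction $i$ passes through $v_i$ between the departure from $v_i$ and the arrival at $v_i$. That arrival is the departure from $v_{i+1}$. Conversely, we can move the token from $v_i$ to $v_{i-1}$ just before instruction $i$, and the last counter token at the end. These moves pass only through sockets, and no token other than instruction $i$ can pass through $v_i$. ∎

**Gates.** Since $\Gamma$ is connected and not complete, it has nonadjacent vertices $a$ and $b$ with a common neighbor $x$. Since $\Gamma$ is 2-connected, $\Gamma-x$ has an $a$–$b$ path. Let $P$ be a shortest one, and let $y$ be the neighbor of $a$ on $P$.

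A *gate* is a copy of $\Gamma$ with *entrance* $a$ and *exit* $b$, in which $x$ is a target and $y$ is a source. Every other neighbor of $a$ in the copy holds a token whose target is its own source, a device also used in [1]. The remaining vertices are ordinary.

For a gate $X$, the instruction $\mathrm{close}(X)$ has operand $x$, and $\mathrm{open}(X)$ has operand $y$. The two will appear in this order in one program, and $X$ is *closed* between them.

**Observation 16.** *A token can cross a gate between its entrance and its exit if and only if the gate is not closed.*

*Proof.* Before $\mathrm{close}(X)$ the path $a,x,b$ is empty. After $\mathrm{open}(X)$ the path $P$ is empty, because $y$ is the only neighbor of $a$ on it. In between, all neighbors of $a$ in the gate are occupied. ∎

We reduce from Bin Packing with numbers in unary, which is NP-complete [14]. The input consists of positive sizes $a_1,\dots,a_p$ and $r$ bins of capacity $c$. Let $h=rc$.

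**Construction.** There is one program called the *clock*, and one program called *job* $j$ for each $j\in[p]$. The graph has an ordinary center with three *arms*. An arm is a sequence of gates and single vertices, each joined to the next by one edge, with the entrance of every gate facing the center. Listed from the center outward, the arms are as follows.

- **Arm A** has gates $A_1,\dots,A_h$, and then a vertex called the *door*, which is both a source and a target.
- **Arm B** has gates $B_0,\dots,B_h$.
- **Arm C** has the sockets of the clock and then, for $j=1,\dots,p$, the sockets of job $j$ followed by a gate $C_j$. The sockets of a program are distinct and appear in order.

The instruction *start* vacates the door, and *stop* fills it. Each instruction $\mathrm{test}(A)$ extends arm A by one ordinary vertex, and its operand is a new target attached to that vertex as a leaf. The instructions $\mathrm{test}(B)$ and $\mathrm{test}(C)$ are analogous. These extensions are made in the order of the instructions, taking the programs in the order clock, job $1$, …, job $p$.

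The clock begins with $\mathrm{close}(B_0)$ and start. For $i=1,\dots,h$, it continues with
$$\mathrm{close}(A_i),\quad \mathrm{open}(B_{i-1}),\quad \mathrm{close}(B_i),\quad \mathrm{open}(A_i),$$
followed by $\mathrm{test}(C)$ if $c$ divides $i$. It ends with stop and $\mathrm{open}(B_h)$.

Job $j$ begins with $\mathrm{close}(C_j)$ and $\mathrm{test}(A)$. It continues with $a_j$ repetitions of $\mathrm{test}(B),\mathrm{test}(A)$, and ends with $\mathrm{open}(C_j)$.

**Lemma 17.** *The construction takes polynomial time, and the instance has all the structural properties stated in Theorem 3.*

*Proof.* The size is polynomial because the numbers are in unary. All labels are private, and all edges outside the gates are bridges. If $\Gamma$ is the 4-cycle, no degree exceeds three. It remains to bound the cutwidth of $G^+$.

Make one *column* for each instruction, in the order used above, and distribute the vertices as follows.

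- The column of an instruction receives its leaf $\ell_i$, its counter vertex $v_i$, and the socket of $v_i$.
- The first and last columns of a program also receive $v_0$ and $v_{k+1}$, respectively, with their sockets.
- A test receives its operand and the neighbor of the operand.
- The instruction $\mathrm{open}(X)$ receives the gate $X$, and stop receives the door.
- The very first column receives the center.

Each column has $O(|V(\Gamma)|)$ vertices. Along arms A and B the column number never decreases, and along arm C it decreases once. So at most five arm edges cross any gap between consecutive columns.

The only other edges of $G^+$ between columns come from counter tokens, from close instructions, and from start. At most one, two, and one of these, respectively, cross a gap. Now list the vertices column by column. Every cut is crossed by at most $18$ edges between columns, together with some edges inside one column. ∎

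*Proof of Theorem 3.* By Lemma 17, it suffices to show that the instance has a solution if and only if the items can be packed. Let *tick* $i$ be the period between $\mathrm{open}(B_{i-1})$ and $\mathrm{close}(B_i)$. The gate $A_i$ is closed throughout tick $i$. At any moment between start and stop that lies in no tick, some gate of arm B is closed. Divide the ticks into $r$ *bins* of $c$ consecutive ticks.

($\Rightarrow$) Consider a solution. Every $\mathrm{test}(A)$ crosses the door and all gates of arm A, so it happens between start and stop and outside the ticks. Every $\mathrm{test}(B)$ lies between two instructions $\mathrm{test}(A)$ of its job. It therefore happens during a tick, and that whole tick lies between those two instructions.

Thus job $j$ uses $a_j$ distinct ticks, and $C_j$ is closed from before the first of them until after the last. The tests of any job $j'>j$ cross $C_j$, so no two jobs use the same tick. Every $\mathrm{test}(C)$ also crosses $C_j$, so all ticks of job $j$ lie in one bin. This gives a packing.

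($\Leftarrow$) Given a packing, assign $a_j$ consecutive ticks of its bin to job $j$, using no tick twice. Run the clock. For $0\le i\le h$, let *pause* $i$ be the period from $\mathrm{open}(A_i)$ to $\mathrm{close}(A_{i+1})$, where pause $0$ begins at start and pause $h$ ends at stop.

Suppose job $j$ has ticks $i+1,\dots,i+a_j$. It performs its instructions $\mathrm{test}(B)$ in these ticks, and its instructions $\mathrm{test}(A)$ in pauses $i,\dots,i+a_j$. It closes $C_j$ just before its first test and opens $C_j$ just after its last. Within a pause, a job that finishes goes first, then any $\mathrm{test}(C)$, and then a job that begins.

Arm A can be traversed in every pause, and arm B in every tick. No two jobs overlap, and none is running during a $\mathrm{test}(C)$, so no instruction has to cross a closed gate of arm C. When the clock operates a gate or the door, no gate closer to the center on that arm is closed. Finally, each gate is operated from its entrance side, and the entrance is adjacent to both operands. Hence every instruction has a clear route, and Observation 15 completes the solution. ∎

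### 5.3 Graphs that are one vertex away from a forest

We reduce from Shortest Common Supersequence, which is NP-complete over a binary alphabet [15]. Given words $W_1,\dots,W_p\in\{0,1\}^*$ and a positive integer $h\le\sum_j|W_j|$, it asks for a word $W\in\{0,1\}^h$ that has every $W_j$ as a subsequence.

Let $\widetilde W$ be obtained from $W$ by inserting the letter $2$ after every letter. Then $W_j$ is a subsequence of $W$ if and only if $\widetilde W_j$ is a subsequence of $\widetilde W$.

**Construction.** Take ordinary vertices $g,g_0,g_1,g_2$ and *layers* $D_0,\dots,D_{2h+1}$ of vertices adjacent to $g$. The first and last layers have one vertex each. For $i\in[h]$, the layer $D_{2i-1}$ has two vertices, one adjacent to $g_0$ and the other to $g_1$. The layer $D_{2i}$ has one vertex, adjacent to $g_2$.

Layer vertices outside $D_0$ are sources, and those outside $D_{2h+1}$ are targets. A source in $D_i$ is compatible with the targets in $D_{i-1}$, and with itself if it is a target.

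For each $j$, add a program whose sockets all equal $g$, with one instruction for each letter of $\widetilde W_j$. The operand for a letter $b$ is a new target, attached to $g_b$ as a leaf. The tokens of the programs have private labels.

*Proof of Theorem 4.* The graph $G-g$ is a forest of stars. Deleting $g,g_0,g_1,g_2$ from $G^+$ leaves one tree for each program and a graph on the layers. The latter has a path decomposition with bags $D_i\cup D_{i+1}$ of size at most three. Hence $\mathrm{atw}\le6$.

By induction from $D_0$, a compatible matching selects one vertex $d_i$ in each layer, sends $d_{i+1}$ to $d_i$, and matches the other layer vertices with themselves. Every selection is possible, and the selections correspond to the words $W\in\{0,1\}^h$. At any moment exactly one layer vertex is empty, and this vertex is $d_0,d_1,\dots,d_{2h+1}$ in turn.

An instruction for the letter $b$ has a clear path from $g$ to its operand exactly when the empty layer vertex is adjacent to $g_b$. Consecutive letters of $\widetilde W_j$ differ, so they need different layer vertices. By Observation 15, program $j$ can therefore be completed if and only if $\widetilde W_j$ is a subsequence of $\widetilde W$. The programs obstruct neither each other nor the layer tokens. So the instance has a solution if and only if a common supersequence of length $h$ exists. ∎

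## 6 Positive results

Both algorithms express the conditions of Lemma 9 as constraints arranged along a tree. We assume that $G$ is connected. Otherwise we reject if some component has unequal numbers of sources and targets, and solve the components separately. This increases none of the parameters.

### 6.1 Dynamic programming over order types

We use Boolean variables and rational variables. The *type* of an assignment on a set $Z$ of variables records the values of the Boolean variables in $Z$ and all comparisons ($<$, $=$, $>$) between the rational ones. There are at most $(|Z|+1)^{|Z|}$ types, and each is attained with rational values in $[|Z|]$.

An *order system* consists of a rooted tree $R$ and, for each node $x$, a set $Z_x$ of variables and a constraint $\Phi_x$. The constraint depends only on the type on $Z_x$, and the nodes containing any one variable form a subtree.

Let $A_x$ be the set of variables that $x$ shares with its parent, with $A_x=\emptyset$ at the root. Let $\mathrm{DP}[x]$ be the set of types on $A_x$ of the assignments that satisfy the constraints of $x$ and of all its descendants. The system is satisfiable exactly when the table of the root is nonempty.

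**Lemma 18.** *A type $\tau$ belongs to $\mathrm{DP}[x]$ if and only if some assignment to $Z_x$ satisfies $\Phi_x$, has type $\tau$ on $A_x$, and has a type in $\mathrm{DP}[y]$ on $A_y$ for every child $y$ of $x$.*

*Proof.* Necessity follows by restriction. For sufficiency, let $\nu$ be such an assignment. For each child $y$, choose an assignment $\nu_y$ that satisfies the constraints in the subtree of $y$ and has the same type as $\nu$ on $A_y$.

Some increasing piecewise linear bijection of $\mathbb Q$ maps $\nu_y(z)$ to $\nu(z)$ for all rational variables $z\in A_y$. Apply it to all rational values of $\nu_y$. This preserves every type and makes $\nu_y$ agree with $\nu$ on $A_y$. The subtree of $y$ shares only the variables of $A_y$ with the rest of $R$, so the assignments can be merged. ∎

### 6.2 Bounded candidate multiplicity on all graphs

**The tree of blocks.** Let $R$ be the tree whose nodes are the vertices and the blocks of $G$, with each block adjacent to the vertices it contains. Root $R$ at a vertex of $G$.

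For a compatible pair $q=(s,t)$, let $R_q$ be the path $s=v_0,B_1,v_1,\dots,B_k,v_k=t$ in $R$. The routes of $q$ are exactly the concatenations of $v_{i-1}$–$v_i$ paths in the blocks $B_i$. For a node or an edge $x$ of $R$, let $\mathrm{Cand}(x)$ be the set of compatible pairs $q$ with $x$ on $R_q$.

We have $|\mathrm{Cand}(v)|\le\mathrm{cvm}$ for every vertex $v$. In a block, any two distinct vertices are joined by a path through any prescribed edge. For a 2-connected block, this follows by subdividing the edge and applying Menger's theorem. Hence $|\mathrm{Cand}(B)|\le\mathrm{cm}$ for every block $B$.

Write $c_{vB}=|\mathrm{Cand}(vB)|$. A path uses at most two edges at any node, so
$$c_{vB}\le\mathrm{cm},\qquad \sum_{B\ni v}c_{vB}\le2\,\mathrm{cvm},\qquad \sum_{v\in B}c_{vB}\le2\,\mathrm{cm}.\tag{1}$$

**Variables and constraints.** Each vertex $v$ has rational variables $\alpha_v,\beta_v$. Each compatible pair $q$ has a rational variable $\theta_q$ and a Boolean variable $m_q$. We call $q$ *chosen* if $m_q=1$.

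The set $Z_v$ consists of the variables of $v$ and of the pairs in $\mathrm{Cand}(v)$. The constraint $\Phi_v$ requires the following.

1. If $v\in S$, exactly one chosen pair $q$ has source $v$, and $\theta_q=\alpha_v$.
2. If $v\in T$, exactly one chosen pair $q$ has target $v$, and $\theta_q=\beta_v$. Moreover, $\alpha_v<\beta_v$ unless $q=(v,v)$.
3. The vertex $v$ is free at time $\theta_q$ for every chosen $q\in\mathrm{Cand}(v)$ that does not have $v$ as an end.

The set $Z_B$ consists of the variables of the vertices of $B$ and of the pairs in $\mathrm{Cand}(B)$. The constraint $\Phi_B$ requires, for every chosen $q\in\mathrm{Cand}(B)$, a path in $B$ between the two neighbors of $B$ on $R_q$ whose internal vertices are free at time $\theta_q$.

**Lemma 19.** *This is an order system, and it is satisfiable if and only if $I$ has a solution.*

*Proof.* The variables of $q$ occur along $R_q$, and those of $v$ occur at $v$ and its neighbors. The constraints use rational values only through comparisons. By the description of routes above, they say exactly that the chosen pairs form a compatible matching supported by the timetable, with $\theta_q$ the time of $q$. Apply Lemma 9. ∎

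**Lemma 20.** *Given the tables of its children, the table of any node can be computed in time $2^{O(\mathrm{cvm}\log(\mathrm{cm}+1))}|I|^{O(1)}$.*

*Proof.* We apply Lemma 18. The two ends of an edge $vB$ of $R$ share $2c_{vB}+2$ variables. Call the edge *idle* if $c_{vB}=0$, in which case the shared variables are just $\alpha_v$ and $\beta_v$.

*A vertex $v$.* Enumerate the comparison of $\alpha_v$ with $\beta_v$, which fixes the type on all idle edges at $v$. Enumerate also the value of $m_{(v,v)}$, if this variable exists, and a type on the shared variables of each non-idle edge at $v$. Since $2c+2\le4c$ for $c\ge1$, (1) bounds the number of choices by
$$6\prod_{B:\ c_{vB}\ge1}(2c_{vB}+3)^{2c_{vB}+2}\ \le\ 6\,(2\,\mathrm{cm}+3)^{8\,\mathrm{cvm}}.$$
If $\mathrm{cm}=0$, the product is empty.

Discard a choice if the type for some child is missing from its table, or if two types disagree on a Boolean variable. All Boolean variables in $Z_v$ are now fixed, so the counting conditions of $\Phi_v$ can be checked.

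The rest of $\Phi_v$, together with the selected types, is a conjunction of equalities and strict inequalities between variables. It is satisfiable exactly when the inequalities form an acyclic digraph after equal variables are identified. If so, record the selected type on $A_v$.

*A block $B$.* If some child has an empty table, then so does $B$. Otherwise, set aside the children joined to $B$ by idle edges. By (1), at most $2\,\mathrm{cm}+1$ vertices of $B$ remain, including the parent. Together with the pairs in $\mathrm{Cand}(B)$, they have at most $6\,\mathrm{cm}+2$ variables. Enumerate one assignment of each type on these variables, and keep it if it is consistent with the tables of the remaining children.

For a child $v$ that was set aside, the values $\alpha_v,\beta_v$ matter only for $\mathrm{DP}[v]$ and for $\Phi_B$. Making $v$ free at more times cannot violate $\Phi_B$. So if $\mathrm{DP}[v]$ allows $\alpha_v<\beta_v$, it is optimal to put $\alpha_v$ below and $\beta_v$ above all $\theta_q$. If it does not, then $v$ is never free, and any type in $\mathrm{DP}[v]$ will do.

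Having fixed these values, check $\Phi_B$ by one graph search per chosen pair. If it holds, record the type on $A_B$. This takes time $2^{O(\mathrm{cm}\log(\mathrm{cm}+1))}|I|^{O(1)}$ in total. ∎

*Proof of Theorem 5.* Build the system in polynomial time, compute the tables from the leaves upward, and accept if the table of the root is nonempty. Lemma 19 gives correctness, and Lemma 20 gives the running time. The two further bounds follow from Observation 10. ∎

### 6.3 Bounded augmented treewidth

In a tree decomposition of $G^+$, the two ends of a compatible pair share a bag, but its route may visit many other bags. We cannot afford to store the pair in all of them. Instead, each bag will carry a time interval for each path that leaves it and returns to it. The first step is to make sure that there are few such paths.

**A closed decomposition.** Let $w=\mathrm{atw}(I)$ and $f=\mathrm{fen}(G)$. Fix a rooted spanning tree $F$ of $G$, and let $U$ be the set of ends of the $f$ edges outside $F$. A vertex set is *closed* if it contains $U$ and contains the lowest common ancestor in $F$ of any two of its members.

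**Lemma 21.** *In time $2^{O(w)}|I|^{O(1)}$ one can compute a rooted tree decomposition $(R,(B_x))$ of $G^+$, of polynomial size, with the following properties.*

1. *Every node has at most two children.*
2. *Every compatible pair $q$ has a node $x_q$ whose bag contains its ends, and these nodes are distinct.*
3. *Every bag is closed and has at most $4(w+f+1)$ vertices.*

*Proof.* Korhonen's algorithm [16] finds a tree decomposition of width at most $2w+1$ in time $2^{O(w)}|V(G)|$. After removing redundant bags, it has at most $|V(G)|$ nodes. Properties 1 and 2 are obtained by duplicating nodes.

Add $U$ to every bag. Then replace each bag $B$ by the set $\overline B$ of lowest common ancestors of pairs of its members, not necessarily distinct. This set is closed, and $|\overline B|\le2|B|$. We must check that the nodes containing a given vertex $v$ still form a subtree.

Let $R_v$ be the set of nodes whose bags contained $v$ before the replacement. For a child $c$ of $v$ in $F$, let $R_{v,c}$ be the set of nodes whose bags then contained $v$, $c$, or a descendant of $c$. These vertices induce a connected subgraph, so $R_{v,c}$ is a subtree containing $R_v$.

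Now $v\in\overline B$ if and only if $v\in B$ or $B$ meets the subtrees of two different children of $v$. The new set of nodes containing $v$ is therefore
$$R_v\ \cup\ \bigcup_{c\ne c'}\bigl(R_{v,c}\cap R_{v,c'}\bigr).$$
Each term is a subtree containing the nonempty set $R_v$, so the union is a subtree. ∎

**Segments and pieces.** A *segment* of a node $x$ is a path of $G$ that has both ends in $B_x$, at least one internal vertex, and no internal vertex in $B_x$.

**Lemma 22.** *A node $x$ has at most $|B_x|$ segments. They are internally disjoint and can be listed in polynomial time.*

*Proof.* Every edge of a segment has an end outside $U$, so the segment lies in $F$. The lowest common ancestor of its ends lies on the segment and in $B_x$, and hence is one of the ends. Thus the segment runs from its lower end up to the nearest proper ancestor in $B_x$, and it is determined by its lower end.

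Suppose two segments share an internal vertex $z$. The lowest common ancestor of their lower ends lies on both segments, at or below $z$, and belongs to $B_x$. It is therefore the lower end of both, and the segments are equal. ∎

Let $P$ be any path of $G$ with both ends in $B_x$. Cutting $P$ at the vertices of $B_x$ divides it into single edges and segments of $x$. The *pieces of $P$ at $x$* are these segments and the internal vertices of $P$ that lie in $B_x$. Every internal vertex of $P$ is a piece or an internal vertex of a piece.

**Variables.** The set $Y_x$ of a node $x$ consists of:

- the timetable variables $\alpha_v,\beta_v$ for $v\in B_x$;
- rational variables $\alpha_{x,P},\beta_{x,P}$ for each segment $P$ of $x$;
- Boolean variables $\mathrm{out}_{x,v}$ for $v\in B_x\cap S$ and $\mathrm{in}_{x,v}$ for $v\in B_x\cap T$;
- the Boolean variable $m_q$, if $x=x_q$.

Thus $|Y_x|\le6|B_x|+1$. Every piece at $x$ has an $\alpha$-variable and a $\beta$-variable in $Y_x$. The piece is *free at time* $\theta$ if $\theta$ is greater than the first and smaller than the second.

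**Constraints.**

1. **Matching.** For $v\in B_x\cap S$, the value $\mathrm{out}_{x,v}$ equals the integer sum of $\mathrm{out}_{y,v}$ over the children $y$ with $v\in B_y$, plus $m_q$ if $x=x_q$ and $q$ has source $v$. If $x$ is the topmost node containing $v$, then $\mathrm{out}_{x,v}=1$. The variables $\mathrm{in}_{x,v}$ obey the same rules for targets.

2. **Propagation.** Let $x$ and $y$ be adjacent nodes, in either direction, and let $P$ be a segment of $x$ with both ends in $B_y$. For every piece of $P$ at $y$, the value $\alpha_{x,P}$ is at least the $\alpha$-variable of the piece, and $\beta_{x,P}$ is at most its $\beta$-variable.

3. **Routing.** If $q=(s,t)$ and $m_q=1$, then $\alpha_s=\beta_t$. If also $s\ne t$, then $\alpha_t<\beta_t$, and $q$ has a route all of whose pieces at $x_q$ are free at time $\alpha_s$.

The interval of a segment may depend on distant parts of $R$, above or below its node. The next lemma shows that the local propagation constraints are enough.

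**Lemma 23.** *Suppose the propagation constraints hold. If $P$ is a segment of $x$ and $v$ is an internal vertex of $P$, then $\alpha_v\le\alpha_{x,P}$ and $\beta_{x,P}\le\beta_v$.*

*Proof.* Fix $v$, and use induction on the distance in $R$ from $x$ to the nearest node whose bag contains $v$. This distance is positive. Let $y$ be the neighbor of $x$ in that direction.

The interior of $P$ is connected and avoids $B_x$. All nodes whose bags meet it therefore lie in one component of $R-x$, the one containing $y$. Each end of $P$ is adjacent to an internal vertex of $P$, so it lies in a bag of that component. It also lies in $B_x$, and hence in $B_y$. So the propagation constraint applies to $x$, $y$, and $P$.

If $v\in B_y$, then $v$ is a piece of $P$ at $y$, and the constraint is the claim. Otherwise $v$ is an internal vertex of a piece $P'$ that is a segment of $y$. Induction and the constraint give
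$$\alpha_v\le\alpha_{y,P'}\le\alpha_{x,P}\qquad\text{and}\qquad\beta_{x,P}\le\beta_{y,P'}\le\beta_v.\qquad ∎$$

**Lemma 24.** *The constraints are satisfiable if and only if $I$ has a solution.*

*Proof.* The matching constraints force $\mathrm{out}_{x,v}$ to count the pairs $q$ with source $v$ and $m_q=1$ for which $x_q$ lies in the subtree of $x$. The same holds for targets. So these constraints can be met exactly when $M=\{q:m_q=1\}$ is a compatible matching.

Suppose all constraints hold. By Lemma 23, whenever a segment is free, so are all its internal vertices. The routing constraints then show that the timetable supports $M$, and Lemma 9 gives a solution.

Conversely, take a matching and a timetable from Lemma 9. Set $\alpha_{x,P}=\max\alpha_v$ and $\beta_{x,P}=\min\beta_v$, over the internal vertices $v$ of $P$. The propagation constraints hold, because the variables of a piece of $P$ are a maximum and a minimum over a subset of these vertices. A segment is now free exactly when all its internal vertices are free, so the routing constraints hold as well. ∎

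*Proof of Theorem 6.* Let $Z_x$ be the union of $Y_x$ and the sets $Y_y$ of the children of $x$. Let $\Phi_x$ consist of the matching and routing constraints at $x$ and the propagation constraints, in both directions, between $x$ and its children. This is an order system. Indeed, the nodes containing a variable form a subtree together with the parent of its top node, if there is one. By Lemma 21, $|Z_x|=O(\kappa)$.

Each $\Phi_x$ can be evaluated in polynomial time. For a routing constraint, form the multigraph on $B_x$ whose edges are those of $G[B_x]$ and the segments free at time $\alpha_s$. By Lemma 22, the required routes correspond to its $s$–$t$ paths whose internal vertices are free at that time.

By Lemma 18, we can compute each table by trying all $2^{O(\kappa\log\kappa)}$ types on $Z_x$. There are polynomially many nodes, and Lemma 24 gives correctness. ∎

### 6.4 The two dichotomies

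*Proof of Corollary 7.* If $\mathrm{cm}(I)\le2$, then $\mathrm{atw}(I)\le3$ by Lemma 11, and Theorem 6 gives polynomial time. The other half is Theorem 1. ∎

*Proof of Corollary 8.* If some member of $\mathcal B$ is not complete, apply Theorem 3. Otherwise, replace the edges of each 2-connected block by a star whose center is a new ordinary vertex. The result is a forest.

For any set of occupied vertices, two original vertices are joined by a path with empty interior in this forest if and only if they are so joined in $G$. The two instances are therefore equivalent.

Each replaced block is a clique of $G^+$, and so lies in a bag of any tree decomposition. Attach to that bag a new bag consisting of the block and its center. This shows that the augmented treewidth grows by at most one, and Theorem 6 applies. ∎

## 7 Conclusion and open problems

We have reduced the quadratic exponents of [1] to $O(\mathrm{cvm}\log(\mathrm{cm}+1))$ and extended the result to all graphs. On trees, and on graphs of bounded feedback edge number, bounded augmented treewidth already suffices for polynomial time. On cacti it does not, unless $\mathsf P=\mathsf{NP}$.

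Three questions remain. Theorem 2 concerns maximum degree three and does not determine the best dependence on $\Delta$ when $\mathrm{cm}$ is fixed. We have not optimized the constants in Theorems 3 and 4, and we do not know the least augmented treewidth at which the problem becomes NP-hard. Finally, unique-matching instances on trees are solvable in polynomial time whatever their augmented treewidth [1]. We do not know whether this extends to graphs of bounded feedback edge number.
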